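# The Critical Dimension of Single Linkage

Claude

*Autonomous unpublished manuscript*

Single linkage is fractionally consistent for high-density clusters when the dimension $d$ is fixed and the sample size $n$ increases. This paper determines how large $n$ must be when $d$ is large, for Poisson samples on the unit torus. The answer depends on $\tau=n^{-1/d}\log n$. When $\tau$ is small, the big single-linkage clusters recover the cluster tree of any 1-Lipschitz density bounded by 2 with error $O(\tau^{2/3})$, and this order is exact; both statements are proved for large $d$ and $n\le e^{cd^2}$. When $\tau\to\infty$, a density between $1/2$ and $2$ never yields two disjoint clusters that each hold a positive fraction of the sample. When $\tau$ has a positive limit and the density is a fixed smooth function of finitely many coordinates, the limiting clusters are identified: high-density clusters are fused whenever a tunnelling distance between them is less than $\tau/\sqrt{2\pi e}$. Single linkage thus breaks down at dimension $\log n/\log\log n$. It needs $d^{(1+o(1))d}$ points, about the square of the number sufficient for density estimation.

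KEY WORDS: Single linkage; Chaining; High-density clusters; Continuum percolation; Agmon distance.

## 1. CHAINING IN SINGLE LINKAGE

Join two sample points when their distance is at most $r$. The connected components, as $r$ varies, are the *single-linkage clusters*. For a density $f$, the components of $\{f\ge t\}$ are the *high-density clusters at level $t$*. The usual complaint against single linkage is chaining: a thin line of points may cross a valley of $f$ and unite clusters that should stay apart.

Hartigan (1981) showed by percolation arguments that single linkage is nevertheless *fractionally consistent*. If the valley is deep enough, disjoint single-linkage clusters eventually hold positive fractions of the two high-density clusters. Penrose (1995) removed the condition on depth. Both results fix the dimension, and neither gives a rate. Rates are known for procedures that first estimate the density (Chaudhuri and Dasgupta 2010; Chaudhuri et al. 2014; Wang, Lu, and Rinaldo 2019). For single linkage itself, in more than one dimension and with valleys of positive density, no rate or sample size appears to have been published. It has therefore been unclear how much chaining costs.

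This paper gives the cost in high dimensions. The sample is a Poisson process of intensity $nf$, $n\ge3$, on the torus $T^d=R^d/Z^d$ with euclidean distance. Let $r_t$ be the radius of a ball of volume $1/(nt)$. The single-linkage clusters for radius $r_t$ are the *clusters at level $t$*; a point at $x$ then has about $f(x)/t$ neighbors. Let $\mathcal F$ be the class of 1-Lipschitz densities bounded by 2, and put
$$h=n^{-1/d},\qquad \tau=h\log n .$$

There are three results.

- Theorem 1 shows that, for large $d$, small $\tau$ and $\log n\le cd^2$, the worst-case error over $\mathcal F$ of the tree of big clusters has exact order $\tau^{2/3}$. The constants do not depend on $d$.
- Theorem 2 finds the limiting clusters when $\tau$ converges to a positive number, for smooth positive members of $\mathcal F$ that depend on finitely many coordinates. They are explicit unions of high-density clusters.
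- Theorem 3 shows that if $\tau\to\infty$ and $1/2\le f\le2$, the second largest cluster has $o(n)$ points at all levels simultaneously.

A rough calculation explains these results. Each coordinate of a link has size about $h$. Where the density falls short of the level by $\delta$, a chain advances a distance $b$ with probability about $\exp(-b\sqrt\delta/h)$, and there are about $n$ places to try. A Lipschitz valley of depth $\delta$ may have width of order $\delta$, so it is crossed when $\delta^{3/2}$ is smaller than $h\log n$.

Several ideas in the proofs are borrowed. Penrose (1996) used branching random walks to show that the critical number of neighbors tends to 1 as $d\to\infty$. Seeds and sprinkling go back to Grimmett and Marstrand (1990), and the weighted estimate in Section 4 follows Agmon (1982). Section 5 follows the plan of Alon, Benjamini, and Stacey (2004) for expanders. The main new step is a uniqueness theorem for big clusters, with estimates uniform in the dimension (Lemmas 2 to 4).

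The Mecke formula and the Harris and Poincaré inequalities for Poisson processes are used as in Last and Penrose (2017). The last says that $\operatorname{Var}F(X)\le\int\mathbb E[F(X\cup x)-F(X)]^2\,\nu(dx)$ for intensity $\nu$. When sets are examined in succession, each chosen using what has been seen, the process on the unexamined region remains Poisson. The letters $c,C$ denote positive absolute constants unless stated otherwise.

## 2. CONNECTIVITY OF SAMPLES IN MANY DIMENSIONS

In this section $d$ is large, a radius $r$ is given, and volume $|\cdot|$ is measured in units of the ball of radius $r$. Let $u$ be the indicator of that ball, which is then a probability density. Let $u_j$ be the density of the sum $S_j$ of $j$ independent steps with density $u$. It is radial and nonincreasing, and $a_j=u_j(0)$ is nonincreasing in $j$. Each coordinate of a step has variance $\sigma^2=r^2/(d+2)$. Put
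$$\eta=(15/16)^{d/2},\quad K=\eta^{-1/1000},\quad M=\lceil K^{20}\rceil,\quad V=K^{50}.$$
Given $K^{-1/2}\le\epsilon\le1$, put $\lambda=1+\epsilon$, and let $m$ be the least even integer not below $4(d/\epsilon)\log(d/\epsilon)$. Then $m+1\le K$. Put
$$\beta=\frac{\log(1/a_m)}{m-2},\qquad \ell=c_1r\sqrt m,\qquad L=6r\sqrt m,$$
where $c_1$ is a small constant fixed in Lemma 1. For large $d$, $r\le\ell/100$.

**Lemma 1.** In $R^d$ the following hold.

I. $\mathbb P(\|S_j\|\ge y)\le5^d\exp(-y^2/8j\sigma^2)$.

II. $(6\sqrt j)^{-d}\le a_j\le(e/j)^{d/2}$. Also $u_j(x)\le\eta$ if $j\ge3$, or if $j=2$ and $\|x\|\ge r/2$.

III. $e^\beta\le\lambda$; $\ a_j\le e^{\beta(m-j+1)}a_m$ for $1\le j\le m$; and $e^{\beta j}a_j\le8\eta$ for $3\le j\le0.6m$.

IV. $u_m(x)\ge a_m/K$ for $\|x\|\le2\ell$.

V. If $|F|,|F'|\le V$ and $1\le j\le0.6m$, then $e^{\beta j}\int_Fu_j*1_{F'}\le K^{-300}$.

*Proof.* A coordinate of a step $\xi$ has $2k$th moment $(2k-1)!!\,r^{2k}/\{(d+2)\cdots(d+2k)\}$. Hence
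$$\mathbb E\,e^{v\cdot\xi}\le e^{\sigma^2\|v\|^2/2}.\tag{1}$$
Apply this in the directions of a $\frac12$-net of the sphere with at most $5^d$ points to obtain I.

By I, $S_j$ lies within $4r\sqrt j$ of the origin with probability at least $\frac12$, which gives the lower bound in II. For the upper bound, the $j$-fold convolution of any probability density bounded by 1 is bounded by $(e/j)^{d/2}$. This is a consequence of the sharp Young inequality (Bobkov and Chistyakov 2015). Two balls with centers at least $r/2$ apart intersect within a ball of radius $r\sqrt{15/16}$, which bounds $u_2$.

From II, $\beta\le d\log(6\sqrt m)/(m-2)\le\epsilon/2\le\log\lambda$. For even $j$, $a_j$ is a constant multiple of $\int\hat u^j$, so it is log-convex. Since $a_1=a_2=1$, it follows that $a_j\le e^{\beta(m-j)}a_m$ for even $j$, and monotonicity handles odd $j$. The function $e^{\beta j}(e/j)^{d/2}$ is log-convex in $j$. It is at most $8\eta$ at $j=3$, and at most $(Cm^{-0.15})^d\le\eta$ at $j=0.6m$. This proves III.

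For IV, write $u_{m/2}(y)=U(\|y\|)$ and $y_0=r\sqrt m/50$. Then
$$u_m(x)\ge\int U(\|y\|+\ell)^2dy\ge(1-\ell/y_0)^d\int_{\|y\|\ge y_0}U(\|y\|)^2dy .$$
The integral of $U^2$ over all space is $a_m$. Over $\|y\|<y_0$ it is at most $(y_0/r)^d(2e/m)^d\le a_m/2$. Choose $c_1$ so that $(1-50c_1)^d\ge2/K$ for large $d$.

In V, the case $j\ge3$ follows from III. For $j=2$, use $u_2*1_{F'}\le2^{-d}+\eta V$. For $j=1$, use $(\int_Fu*1_{F'})^2\le|F|\int_{F'}u_2*1_{F'}$. ∎

A *chain* is a sequence of distinct points, each within $r$ of the next. It is *induced* if nonconsecutive points are more than $r$ apart. It is *simple* if, in addition, consecutive points are more than $r/2$ apart.

**Lemma 2.** Let $F,F'\subset B(z,\ell)$ each have volume $K^{10}$. Let $E$ be disjoint from both, with $|E|\le V$. A Poisson process of intensity $\lambda$ on $B(z,L)\setminus E$ contains a chain from $F$ to $F'$ with probability at least $1-\exp(-K^2)$.

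*Proof.* Call a chain $x_0,\dots,x_m$ from $F$ to $F'$ *good* if it is simple and lies in $B(z,L)\setminus E$. By Lemma 1, IV, the set of all $m$-step chains from $F$ to $F'$ has measure at least $K^{19}a_m$. Lemma 1 also bounds the measure of each possible defect. By symmetry, take $i\le m/2$ in the last two cases.

- A given step is at most $r/2$: measure at most $K^{20}2^{-d}a_{m-1}\le4\eta K^{20}a_m$.
- $\|x_i-x_{i+k}\|\le r$ with $2\le k\le m/2$: at most $K^{20}a_{k+1}a_{m-k}\le8\eta K^{20}a_m$.
- The same with $k>m/2$: at most $a_k\int_Fu_{m-k+1}*1_{F'}\le K^{-300}a_m$.
- $x_i\in E$: at most $K^{10}a_{m-i}\int_Fu_i*1_E\le2K^{-290}a_m$.
- $x_i\notin B(z,L)$: at most $K^{20}a_{m/2}5^de^{-25d/4}\le\eta K^{20}a_m$, since $a_{m/2}\le14^da_m$.

There are $O(K^2)$ defects. So the number $Z$ of good chains in the process has mean $\mu\ge\frac12\lambda^{m+1}K^{19}a_m$.

Add a fixed good chain $\gamma$ to the process, and let $Z_\gamma$ count the good chains that use at least one point of $\gamma$. Suppose such a chain uses the points $y_1,\dots,y_p$ of $\gamma$, at indices $i_1<\dots<i_p$. These indices cut $[0,m]$ into gaps $k_0,\dots,k_p$. The expected number of chains with this pattern is at most
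$$\lambda^{m+1-p}\,(u_{k_0}*1_F)(y_1)\ \prod_{i=1}^{p-1}u_{k_i}(y_{i+1}-y_i)\ (u_{k_p}*1_{F'})(y_p),\tag{2}$$
where convolution with $u_0$ is the identity.

The factor belonging to a longest gap $k$ is at most $K^{10}a_k\le2K^{10}a_me^{\beta(m-k)}$. Distribute $e^{\beta(m-k)}$ over the other gaps, giving $e^{\beta k_i}$ to the gap $k_i\le m/2$. An end gap then contributes at most 4, and an interior gap of length at least 2 contributes at most $8\eta$. An interior gap of length 1 contributes at most $\lambda$, which is absorbed by $\lambda^{-p}$; it contributes zero unless its two points are consecutive in $\gamma$.

The shared points therefore form runs along $\gamma$. A run is determined by its first index and its two end points, so there are at most $(m+1)^{3q}$ patterns with $q$ runs. Consequently
$$\mathbb EZ_\gamma\le32\lambda^{m+1}K^{10}a_m\sum_{q\ge1}K^{3q}(8\eta)^{(q-2)_+}\le100\lambda^{m+1}K^{16}a_m=:D .$$

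The argument of Janson (1990) finishes the proof. Put $\phi(v)=\mathbb Ee^{-vZ}$. By the Mecke formula, $-\phi'(v)$ is the integral of $\lambda^{m+1}\mathbb Ee^{-v(Z+Z_\gamma)}$ over good $\gamma$. The inequalities of Harris and Jensen give $-\phi'(v)\ge\mu\phi(v)e^{-vD}$. Integrating, $\mathbb P(Z=0)\le e^{-\mu/D}$, and $\mu/D\ge K^2$. ∎

A *seed of size $N$ at $y$* consists of two things, both inside $B(y,\ell/10)$. The first is a connected set of at least $N$ points of the process, containing $y$. The second is an unexamined set of volume $N$, the *fringe*, each point of which is within $r$ of that connected set.

**Lemma 3.** Let $1\le N\le M$ and $|E|\le V/2$. Let $W$ be disjoint from $E$, with $|W|\ge NK^6$. Suppose a Poisson process has intensity $\lambda$ outside $E$, within distance $\ell$ of $W$. There is a search that examines volume at most $NK^6$ and, with probability at least $1-\exp(-K^2)$, finds a seed of size $N$ at a point of $W$. The search and the seed avoid $E$.

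*Proof.* The search makes up to $\lceil K^3\rceil$ trials. A trial begins by examining a new part $W_0$ of $W$ of volume 1. With probability at least $1-1/e$ this contains a point; choose one, $y$, at random. It is uniform on $W_0$. Let $E'$ be the union of $E$ and everything examined so far, so that $|E'|\le V$.

Choose $j$ with $4N\le\lambda^j<8N$; then $j\le d/\epsilon$. Grow $j$ generations from $y$, treating one particle at a time. The children of a particle $x$ are the points of the process in the part of $B(x,r)$ that is unexamined and outside $E'$, together with *phantoms* from an independent process of intensity $\lambda$ in the rest of the ball. This is exactly a branching random walk with Poisson($\lambda$) offspring and step density $u$. The real trial is abandoned if a phantom appears, if there are more than $NK^2$ particles, or if a particle leaves $B(y,\ell/20)$.

The last generation has mean $\lambda^j$ and second moment at most $2\lambda^{2j}/\epsilon$. By the Paley–Zygmund inequality it has at least $2N$ members with probability at least $\epsilon/8$. The total number $Y$ of particles has $\mathbb EY\le16N/\epsilon$ and $\mathbb EY^2\le K^{44}$, so $\mathbb P(Y>NK^2)=o(\epsilon)$. By Lemma 1, I, the expected number outside $B(y,\ell/20)$ is at most $5^de^{-cd\log d}\,\mathbb EY=o(\epsilon)$.

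Define the overlap by sums over particles,
$$O=\sum_x|B(x,r)\cap E'|+\sum_{x\ne x'}u_2(x-x').$$
By Lemma 1, V and II, $\mathbb EO\le K^{-300}\mathbb EY+\eta\,\mathbb EY^2\le K^{-200}$. The expected number of phantoms is at most $\lambda\,\mathbb EO$.

Thus, whatever the past, with probability at least $\epsilon/20$ the trial is completed with $O\le1$ and at least $2N$ particles in the last generation. The balls about these particles contain unexamined volume at least $2N-1$ outside $E$, which provides a fringe. Each trial examines volume at most $1+NK^2$. All the trials fail with probability at most $\exp(-K^3\epsilon/20)$. ∎

*Note 1.* Add a fixed point $y$ to the process, and run one trial with $E'$ empty. Then $y$ belongs to a connected set of $M$ points in $B(y,\ell/10)$ with probability at least $\epsilon/10$. Suppose instead that the intensity is any fixed $\lambda'>1$, and let $d\to\infty$. The same coupling with $\lambda'^j\asymp M^2$ gives probability at least $\psi(\lambda')-o(1)$, since the normalized generation size has a positive limit on survival. Here $\psi$ is the Poisson survival probability: $\psi(\lambda')$ is the largest root of $\psi=1-e^{-\lambda'\psi}$.

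*Note 2.* By thinning, intensity at least $\lambda$ suffices in Lemmas 2 and 3. Both lemmas hold on the torus when $L\le1/10$. Lemma 2 concerns a single euclidean ball. Lemma 3 uses only the tail bound and consequences of the bounds on $u_2$ and $u_3$, which are unchanged when $r<1/6$.

Now return to the sample from $f\in\mathcal F$. Suppose that, for a large constant $C_0$,
$$\log n\le K,\qquad2K^{-1/2}\le\delta\le1,\qquad\delta\le t\le2,\qquad\delta^3\ge C_0h^2d^2\log(d/\delta).\tag{3}$$
Take $r=r_t$ and $\epsilon=\delta/2$. The intensity per unit volume is then $f/t$. Since $r\le C\sqrt d\,h$, condition (3) gives $L\le\delta/10$. It also gives $n\ge d^d$, so that $K=n^{o(1)}$.

Call a sample point *anchored* if it belongs to a set of $M$ sample points that lies in $\{f\ge t+2\delta\}$ and is connected at level $t+\delta$.

**Lemma 4.** Under (3), with probability at least $1-n^{-3}$:

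I. Any two anchored points within $\ell/2$ of each other lie in the same cluster at level $t$.

II. Every point of $\{f\ge t+3\delta\}$ is within $3r$ of an anchored point.

III. For every connected $A\subset\{f\ge t+3\delta\}$, all anchored points within $3r$ of $A$ lie in one cluster at level $t$.

*Proof.* Mean degrees are at most $2/t\le\sqrt K$. So, except with probability $n^{-5}$, no sample point has more than $K$ neighbors.

For I, use the Mecke formula to add two points $x,y$ within $\ell/2$ of each other. Put $r'=r_{t+\delta}$. Explore from each point with radius $r'$, inside $\{f\ge t+2\delta\}$, until connected sets $C_x,C_y$ of $M$ points have been found. The examined region is contained in the unions $U_x,U_y$ of the $r'$-balls about these points. It is enough to consider the case in which both explorations succeed, $C_x$ and $C_y$ are more than $r$ apart, and each contains at least $K^{18}$ points that are more than $r$ apart from one another. The last condition follows from the degree bound. An $r'$-ball has volume at least $\frac12$, so $|U_x|\ge K^{18}/3$.

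The enlargement from $r'$ to $r$ exposes a large new region. By Lemma 1, V, there is a vector $\xi$ with $\|\xi\|\le r$ and $|(U_x+\xi)\setminus U_x|\ge|U_x|/2$. Put $k=\lceil r/(r-r')\rceil\le Cd/\delta\le K/10$. Dividing the translation into $k$ equal parts gives
$$|(U_x+\xi/k)\setminus U_x|\ge|U_x|/2k\ge\tfrac53K^{17}.$$
This set lies within $r$ of $C_x$, and it meets $U_y$ in volume at most $M^2\eta$. So there is a set $W_x$ of volume $K^{17}$, outside $U_x\cup U_y$, every point of which is within $r$ of $C_x$. There is a similar set $W_y$.

Apply Lemma 3 repeatedly with $N=K^{10}$: first in $W_x$, then in $W_y$, and then in $B(z,2r)$ for every $z\in C_x\cup C_y$. Each time, exclude $U_x\cup U_y$, all sets examined, and all earlier fringes. The excluded volume stays below $V/2$, and enough of each starting region remains. Every seed lies within $\ell/5$ of an associated point of $C_x\cup C_y$. The first two seeds are connected at level $t$ to $x$ and $y$ respectively.

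Whenever two seeds have associated points within $\ell/2$ of each other, apply Lemma 2 to their fringes, with $E$ the examined set. All these constructions take place in $\{f\ge t+\delta\}$, where the intensity is at least $1+\epsilon$. If they succeed, the seeds are joined along $C_x$, across from $x$ to $y$, and along $C_y$. Hence $x$ is joined to $y$. The expected number of pairs for which this fails is at most $Cn^2M^2e^{-K^2}\le n^{-5}$.

For II, take a maximal $r$-separated subset of $\{f\ge t+3\delta\}$. It has at most $2^{d+1}n\le n^2$ members. At each member $z$ apply Lemma 3 with radius $r'$, $N=M$ and $W=B(z,2r')$. The construction stays in $\{f\ge t+2\delta\}$, where the intensity for radius $r'$ is at least $1+\epsilon$. The starting point of the resulting seed is anchored.

For III, any two points of $A$ are joined by a sequence in $A$ with steps at most $r$. Apply II, and then I, since $7r\le\ell/2$. ∎

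*Note 3.* Adding a point with $k$ neighbors changes the number of anchored points in any given set by at most $1+Mk$. By the Poincaré inequality this number has variance at most $nK^{42}$. The same holds for the number of points in clusters of at least $M$ points at level $t$.

The next lemma constructs chains through a valley. For a fixed $s$, write $x'$ for the first $s$ coordinates of $x$.

**Lemma 5.** Let $f(x)=g(x')$ belong to $\mathcal F$, and let $d\to\infty$ subject to (3). Take a polygonal line in $T^s$ with a bounded number of segments, of lengths $b_i$. Take bounded numbers $\theta_i>0$ and a width $w\in[\delta,\frac14]$. All of these may vary with $d$. Put $J=\sum b_i/(\theta_i\sigma)$, and suppose:

I. $g\ge te^{-\theta_i^2/2}$ within $w$ of the $i$th segment, and $g\ge t+3\delta$ within $w$ of both ends of the line.

II. Each term of $J$ tends to infinity, $J\le K$, $\sigma\sqrt J/w\to0$ and $r\sqrt J\to0$.

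III. $\limsup\sum\theta_ib_i/(\sigma\log n)<1$.

Then, with probability tending to 1, some cluster at level $t$ contains anchored points $x,y$ with $x'$ and $y'$ within $w$ of the two ends.

*Proof.* Take a maximal packing of $T^{d-s}$ by $Q$ balls of radius $\frac14$. Then $Q\ge K^{10}$, and the concentric balls of radius $\frac18$ have total Lebesgue measure at least $4^{-d}$. The sample is independent in the $Q$ cylinders over these balls. Fix one cylinder.

Let $e_i$ be the direction of segment $i$. Tilt the step density in proportion to $\exp(\theta_i\zeta)$, where $\zeta=e_i\cdot\xi/\sigma$. The moment formula preceding (1) shows that $\log\mathbb Ee^{\theta_i\zeta}\sim\theta_i^2/2$, that the tilted mean $\bar\zeta_i$ satisfies $\bar\zeta_i\sim\theta_i$, and that each coordinate has tilted variance $O(\sigma^2)$. Let stage $i$ of a chain consist of $j_i=\lfloor b_i/(\sigma\bar\zeta_i)\rfloor$ steps.

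Give each sample point $x$ an independent mark, uniform on $[0,f(x)/t]$. Let $Z$ count the simple chains of $\sum j_i$ steps with the following properties.

- In the last $d-s$ coordinates the chain starts within $\frac18$ of the center of the cylinder and stays within $\frac15$ of it.
- In the first $s$ coordinates it starts within $w/4$ of the first end, stays within $w$ of segment $i$ during stage $i$, and finishes within $w$ of the other end.
- The points of stage $i$ have marks at most $e^{-\theta_i^2/2}$. The starting point counts in stage 1.

Under the tilted law, from any admissible start, the geometric conditions hold with probability tending to 1. For position, use Kolmogorov's inequality and II. For simplicity, the tilted densities are at most $e^{O(\sqrt d)}u$, so the probability of failure is $O(K^2\eta)e^{O(\sqrt d)}$.

Since $\sum j_i\theta_i^2=O(\log n)$, Chebyshev's inequality shows that the likelihood ratio of the original law to the tilted law is $\exp\{-\sum j_i\theta_i^2/2+o(\log n)\}$ with tilted probability tending to 1. The intensities of the marked points contribute another factor of order $\exp\{-\sum j_i\theta_i^2/2\}$. Hence $\mu=\mathbb EZ$ satisfies
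$$Q\mu\ge nt\,w^s4^{-d}\exp\Big\{-\sum\theta_ib_i/\sigma-o(\log n)\Big\}\ge n^\alpha$$
for some $\alpha>0$.

For the second moment, count overlap patterns as in (2). Now all intensities are at most 1, and end gaps contribute at most 1. A pattern with $q$ runs therefore has weight at most $\eta^{q-1}$. This gives $\mathbb EZ^2\le\mu^2+K^4\mu$.

Let $Z_1\le Z$ count the chains in which each end is anchored by points within $\ell/10$ of it. This count depends only on the sample in the cylinder. By Note 1 and the Harris inequality, $\mathbb EZ_1\ge(\delta/20)^2\mu\ge K^{-2}\mu$. So
$$\mathbb P(Z_1>0)\ge K^{-4}\mu/(\mu+K^4).$$
The sum of these probabilities over the $Q$ independent cylinders tends to infinity. ∎

## 3. ACCURACY OF SINGLE LINKAGE

Call a single-linkage cluster *big* if it has at least $n^{1/4}$ points. Pruning by size is suggested by Hartigan (1981) and Stuetzle (2003). Single linkage is *$\delta$-accurate* if the following hold for all $t\ge2\delta$.

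(A) Every big cluster at level $t$ lies within one high-density cluster at level $t-\delta$.

(B) For every high-density cluster $A$ at level $t$, some big cluster at level $t-\delta$ passes within $\delta$ of each point of $A$ and contains every big cluster at level $t$ that meets $A$.

Condition (A) excludes false merges, and (B) excludes false splits and missed clusters. They play the roles of separation and minimality in Eldridge, Belkin, and Wang (2015).

**Theorem 1.** There are absolute constants $c,C,d_0$ with the following properties.

I. Let $d\ge d_0$, $\log n\le e^{cd}$ and $\max(C\tau^{2/3},e^{-cd})\le\delta\le1$. For every $f\in\mathcal F$, single linkage is $\delta$-accurate with probability at least $1-n^{-2}$. If $\log n\le cd^2$, the term $e^{-cd}$ may be omitted.

II. Let $f(x)=\frac78+\operatorname{dist}(x_1,\{0,\frac12\})$. Let $d\to\infty$ with $\log n\le cd^2$ and $\tau\le1$. With probability tending to 1, single linkage is not $(\tau^{2/3}/40)$-accurate.

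*Proof.* In both parts $\tau\le1$. For large $d$ this forces $\log n\ge d$, hence $1/h\ge d$ and $\log n\ge d\log d$. For $\delta\ge h$ it follows that
$$h^2d^2\log(d/\delta)\le2h^2d\log n=o(\tau^2).\tag{4}$$
If $\log n\le cd^2$, then $\tau^{2/3}\ge h\ge e^{-cd}$, which gives the last sentence of I.

For I it suffices, after changing constants, to prove $10\delta$-accuracy for $\delta\le\frac1{10}$. Consider the *grid levels*, the multiples of $\delta$ in $(0,3]$. By (4), Lemma 4 applies at every grid level up to 2.

At a grid level $t$, add a point $x$ with $f(x)\le t-\delta$. Inside $B(x,\delta/2)$ its cluster is dominated by a branching random walk with mean $1-\delta/6$. This walk has $M$ or more particles with probability at most $\exp(-c\delta^2M)$. If the true cluster leaves the ball, some particle is at distance at least $\delta/4$ from $x$. By Lemma 1, I, this has probability at most
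$$\sum_{j\ge1}e^{-j\delta/6}\,5^d\exp(-\delta^2/128j\sigma^2)\le C\delta^{-1}5^d\exp(-c\delta^{3/2}/h).$$
When $\delta$ is a large enough multiple of $\tau^{2/3}$, both probabilities are below $n^{-5}$. So with probability at least $1-n^{-2}$, Lemma 4 holds at all grid levels up to 2, and at every grid level $t$ all clusters of at least $M$ points lie in $\{f>t-\delta\}$.

Assume this event. A big cluster at any level $t$ has at least $M$ points, and it is contained in a cluster at the highest grid level not exceeding $t$. There are thus no big clusters with $t>3$. For $t\le3$ the points of a big cluster lie in $\{f>t-2\delta\}$, and its links lie in $\{f\ge t-3\delta\}$. This proves (A).

Let $A$ be a high-density cluster at level $t\ge20\delta$, and let $A'\supset A$ be the one at level $t-3\delta$. Choose a grid level $t_0\in(t-7\delta,t-6\delta]$. Lemma 4 at level $t_0$ gives one cluster that contains all anchored points in $A'$ and passes within $3r$ of each point of $A'$. A big cluster at level $t$ that meets $A$ lies in $A'$, so all its points are anchored. Finally $A'$ contains a ball of radius $\delta$, so the cluster at level $t_0$ has at least $(\delta/3r)^d\ge h^{-d/3}=n^{1/3}$ points. This proves (B).

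For II, put $a=\tau^{2/3}/20$, $t=\frac78+a$, $\delta=a/6$ and $w=a/2$. Condition (3) holds by (4). Apply Lemma 5 with $s=1$ to the segment $[-2a,2a]$, choosing $\theta$ so that $te^{-\theta^2/2}=\frac78$. Then $a\le\theta^2\le3a$. Since $\sigma\sim h/\sqrt{2\pi e}$, for large $d$,
$$4a\theta/\sigma\le\tfrac12\log n,\qquad J\asymp\frac{\log n}a,\qquad\sigma\sqrt J\asymp\frac a{\sqrt{\log n}},\qquad r\sqrt J\asymp a\sqrt{\frac d{\log n}} .$$
All the hypotheses hold. By Lemmas 4 and 5, one cluster at level $t$ passes within $3r$ of every point of both components of $\{f\ge t+3\delta\}$. This cluster is big. It meets both high-density clusters at level $t-a/2$, so (A) fails for accuracy $a/2$. ∎

*Remark.* Part I includes fractional consistency. If a given $A$ has probability at least $n^{-1/4}$, Notes 1 and 3 show that the cluster constructed for (B) holds a fraction at least $\delta/300$ of the sample points in $A$, with probability tending to 1 as $d\to\infty$. Conditioning on the number of points gives part I for a sample of fixed size $n$, with failure probability $O(n^{-3/2})$.

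## 4. SINGLE LINKAGE AT THE CRITICAL DIMENSION

Let $g$ be a fixed smooth positive density on $T^s$ such that $f(x)=g(x')$ belongs to $\mathcal F$. A subset of $T^s$ is identified with the cylinder over it. Fix a regular value $t$ of $g$ between $\min g$ and $\max g$, and let $A_1,\dots,A_p$ be the high-density clusters at level $t$. Define the *tunnelling distance*
$$\rho(A,A')=\inf_\Gamma\int_\Gamma\sqrt{2\log_+(t/g)},$$
where $\Gamma$ runs over paths from $A$ to $A'$ in $T^s$, and the integral is with respect to length.

**Theorem 2.** Let $n\to\infty$ with $\tau/\sqrt{2\pi e}\to\tau_*\in(0,\infty)$, and suppose that no $\rho(A_i,A_j)$ equals $\tau_*$. Link $A_i$ and $A_j$ when $\rho(A_i,A_j)<\tau_*$, and call the resulting connected classes *groups*. With probability tending to 1 there are distinct single-linkage clusters $C_G$ at level $t$, one for each group $G$, such that, in probability:

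I. $\#C_G/n\to\sum_{A_i\in G}\int_{A_i}\psi(g/t)\,g$.

II. All but $o(n)$ points of $C_G$ lie in the members of $G$.

III. The largest remaining cluster has $o(n)$ points.

*Proof.* Here $d\sim\log n/\log\log n$ and $\sigma\log n\to\tau_*$. Also $hd\sqrt{\log d}\to0$. So for each fixed small $\delta$, (3) holds eventually, and $L\to0$. Because $t$ is a regular value, the sets $\{g\ge t+3\delta\}$ and $\{g\ge t-\delta\}$ each have $p$ components, $A_i^+\subset A_i\subset A_i^-$. These converge to $A_i$ as $\delta\to0$.

*Sizes.* By Lemma 4, the anchored points of $A_i^+$ lie in one cluster $C_i$. By Notes 1 and 3, their number is at least
$$n\Big\{\int_{A_i^+}\psi\big(g/(t+\delta)\big)\,g-o(1)\Big\}.$$
In the other direction, for fixed $k$ the first $k$ points found in exploring a cluster lie within $kr=o(1)$ of the start. Domination by a branching process, followed by $k\to\infty$, bounds the expected number of points in clusters of at least $M$ points by $n\{\int\psi(g/t)g+o(1)\}$. Note 3 gives the same bound in probability. The bounds agree as $\delta\to0$. The theorem will follow, on letting $\delta\to0$ slowly, once it is shown that $C_i=C_j$ exactly when $A_i$ and $A_j$ are in the same group.

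*Fusion.* Suppose $\rho(A_i,A_j)<\tau_*$. Approximate a nearly optimal path by a finely divided polygonal line whose ends are interior to $A_i$ and $A_j$. By continuity of $g$, there are constants $w,\theta_k>0$ satisfying condition I of Lemma 5 for all small $\delta$, with $\sum\theta_kb_k<\tau_*$. Then $J\asymp\log n$ and $r\sqrt J=O(\sqrt{d/\log n})$, so the other conditions hold too. Hence $C_i=C_j$ with probability tending to 1.

*Separation.* Let $U$ be the union of the $A_i^-$ over one group, and $U'$ the union of the others, supposed nonempty. For small $\delta$, $\rho(U,U')>\tau_*$. The Lipschitz function $\rho(U,\cdot)$ has gradient of norm at most $\sqrt{2\log_+(t/g)}$ almost everywhere. Multiply it by a constant slightly below 1 and mollify. This gives a smooth function $\varphi$ on $T^s$ and a number $\kappa>0$ such that
$$\min_{U'}\varphi-\max_U\varphi\ge\tau_*+\kappa,\qquad(g/t)\,e^{\|\nabla\varphi\|^2/2}\le1-\kappa\ \text{ on }\{g\le t-\delta\}.$$
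Now $r^2/\sigma=(d+2)\sigma\to0$. By Taylor's formula and (1), for large $n$ and every $x$ outside $U\cup U'$,
$$\mathbb E\Big[\frac{f(x+\xi)}t\exp\frac{\varphi(x+\xi)-\varphi(x)}\sigma\Big]\le1-\kappa/2 .$$
A cluster that meets both $U$ and $U'$ contains a chain outside $U\cup U'$ along which $\varphi$ increases by at least $\tau_*+\kappa/2$. Iterate the last inequality and sum over the length of the chain. By the Mecke formula, the expected number of such chains is at most
$$(2n/\kappa)\exp\{-(\tau_*+\kappa/2)/\sigma\}\to0 .\qquad∎$$

## 5. COLLAPSE OF SINGLE LINKAGE

In this section $f$ is any measurable density with $\frac12\le f\le2$, and $d$ is arbitrary. Integrals over $T^d$ use Lebesgue measure. The ball of radius $r$, which may wrap around the torus, has measure $\Lambda/n$. The kernels $u_j$ are still densities per unit ball volume, so $u_j\le1$. Put $N=\lceil n^{1/10}\rceil$, and call a cluster *large* if it has at least $N$ points. A location is *pivotal* if it is within $r$ of two different large clusters.

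**Lemma 6.** For every $r$, $\ \int\mathbb P(x\text{ is pivotal})\,dx\le CN^{-1/2}$.

*Proof.* The argument adapts Aizenman, Kesten, and Newman (1987), in the form given by Hutchcroft (2020). Color each sample point green with probability $1/N$, and call a cluster green if it has a green point. Let $G(x)$ be the number of green clusters within $r$ of $x$. Put $\nu(dx)=nf(x)dx$, and let $v(\mathcal C)$ be the $\nu$-measure of the $r$-neighborhood of a cluster $\mathcal C$. Then
$$\mathbb E\sum_{\text{green}}v(\mathcal C)=\int\mathbb EG\,d\nu,\qquad\mathbb E\sum_{\text{green}}\#\mathcal C\le\int\mathbb P(G\ge1)\,d\nu+n/N,$$
the second by the Mecke formula. A cluster of $k$ points is green with probability at most $k/\max(k,N)$. Subtract, and write $\mathcal C_x$ for the cluster of an added point $x$:
$$\int\mathbb P(G\ge2)\,d\nu\le\frac nN+\int\mathbb E\,\frac{|v(\mathcal C_x)-\#\mathcal C_x|}{\max(\#\mathcal C_x,N)}\,\nu(dx).$$

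Explore $\mathcal C_x$ by sweeping its neighborhood at unit $\nu$-rate. Points are found at the times $T_1<T_2<\cdots$ of a unit Poisson process. If $\#\mathcal C_x=k$, then $T_{k-1}\le v(\mathcal C_x)<T_k$, with $T_0=0$. The numerator is therefore at most $1+\max_{i\le k}|T_i-i|$. Doob's inequality at $k=N,2N,4N,\dots$ bounds the expectation by $CN^{-1/2}$. Finally, two given large clusters are both green with probability at least $(1-1/e)^2$. ∎

**Lemma 7.** Let $n\to\infty$ with $\tau\to\infty$, and fix $\alpha>0$. Uniformly for $\frac14\le\Lambda\le4N$, with probability tending to 1, all but $\alpha n$ of the points in large clusters lie in one cluster.

*Proof.* Let $P$ be the operator of averaging over the ball. Represent a step as a uniform point $\xi$ of $\{\xi\in[-\frac12,\frac12]^d:\|\xi\|\le r\}$. The eigenvalues of $P$ are $\mathbb E\prod_i\cos2\pi k_i\xi_i$, for $k\in Z^d$. Given the other coordinates, each $\xi_i$ is uniform on a symmetric interval. So for $k\ne0$ the eigenvalue has modulus at most $1-c\,\mathbb E\xi_1^2$. The Gaussian bound on entropy gives $2\pi e\,\mathbb E\xi_1^2\ge(\Lambda/n)^{2/d}$. Thus $P$ has norm at most $1-ch^2$ on functions of mean zero, where we may take $c\le\frac12$.

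Suppose the conclusion fails. The large clusters can then be divided into two families of at least $\alpha n/3$ points each. Let $U,U'$ be their $r$-neighborhoods. The number $\deg(x)$ of sample points within $r$ of $x$ satisfies $\int_U\deg\ge\alpha\Lambda/3$ and $\mathbb E\int\deg^2\le12\Lambda^2$. Fix $\alpha'>0$. By the inequalities of Markov and Cauchy–Schwarz, outside an event of probability $\alpha'$, both $U$ and $U'$ have measure at least $v=\alpha^2\alpha'/108$.

Next use Chebyshev polynomials, as in Chung, Faber, and Manteuffel (1994). Rescale the polynomial of degree $J$ to the interval $[-1+ch^2,1-ch^2]$, and normalize it to equal 1 at 1. For $J=\lceil C_v/h\rceil=o(\log n)$, its modulus on that interval is at most $v^2/2$. The absolute values of its coefficients sum to at most $5^J$. Applying it to $P$ gives
$$\sum_{j\le J}\int_UP^j1_{U'}\ge5^{-J}v^2/2=n^{-o(1)}.\tag{5}$$

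Let $Q_j$ be the probability that an independent $j$-step random walk, started uniformly, has its two ends within $r$ of different large clusters. It will be shown that $Q_j\le n^{o(1)}N^{-1/4}$ for $j\le J$. By (5) and Markov's inequality, the failure probability is then at most $\alpha'+o(1)$, as required.

Shorten the walk by jumping from each retained point to the last point within $r$ of it. This produces an induced chain with the same ends. There are at most $2^j$ sets of retained indices, and $u_k\le u$ on the ball. So, at the cost of a factor $2^j$, only induced chains $x_0,\dots,x_i$ with $i\le j$ need be considered.

Add the points of such a chain to the sample in order. One of them, $x_k$, is the first to unite the two large clusters, and it is pivotal just before it is added. Let $Z_k(x)$ count the induced chains consisting of $x$ followed by $k$ sample points. By the Mecke formula, the contribution of a given $k$ is at most
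$$(2/\Lambda)^k\int\mathbb E\big[1\{x\text{ is pivotal}\}Z_k(x)\big]dx\le C(2/\Lambda)^kN^{-1/4}\sup_x\big(\mathbb EZ_k(x)^2\big)^{1/2},$$
using Lemma 6.

Let $\Theta\ge1$ bound $\sum_{y'\in\gamma,\,y'\ne y}u_l(y'-y)$ for all $l\ge1$, all induced chains $\gamma$ of at most $J$ steps, and all $y\in\gamma$. In $\mathbb EZ_k(x)^2$, the first chain contributes at most $(2\Lambda)^k$. For the second chain there are $2^k$ choices of shared indices. Each free point contributes at most $2\Lambda$, and summing over each shared point contributes at most $\Theta$. Hence $\mathbb EZ_k(x)^2\le(16\Lambda^2\Theta)^k$, and
$$Q_j\le(C\Theta)^JN^{-1/4}.$$

One may always take $\Theta=J$. This suffices if $1/h\le(\log n)^{0.9}$, since then $J\log J=o(\log n)$. Otherwise $\log n/\log\log n\le d\le\log n$ for large $n$, and $r\le C\sqrt d\,h^{0.9}\to0$. Lemma 1, II then allows $\Theta=2+J\eta\le3$. In both cases $(C\Theta)^J=n^{o(1)}$. ∎

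**Theorem 3.** Let $n\to\infty$ with $\tau\to\infty$, and let the densities satisfy $\frac12\le f\le2$. Let $R_n$ be the maximum, over all radii, of the size of the second largest single-linkage cluster. Then $R_n/n\to0$ in probability.

*Proof.* Let $nY(\Lambda)$ be the number of points in large clusters. It is nondecreasing in $\Lambda$ and has a continuous mean. For $\Lambda\le4N$ the Poincaré inequality gives $\operatorname{Var}Y\le CN^4/n\to0$. At $\Lambda=\frac14$ the mean cluster size is at most 2, so $\mathbb EY\to0$. At $\Lambda=4N$ almost all points have at least $N$ neighbors, so $\mathbb EY\to1$.

Fix $\alpha>0$. Choose at most $2+1/\alpha$ values of $\Lambda$, running from $\frac14$ to $4N$, between which $\mathbb EY$ increases by at most $\alpha$. With probability tending to 1, the sample has at most $(1+\alpha)n$ points, and at each chosen value Lemma 7 holds and $Y$ is within $\alpha$ of its mean. By monotonicity, at every radius all but $4\alpha n$ of the points in large clusters then lie in one cluster. Thus $R_n\le\max(4\alpha n,N)$. ∎

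## 6. INTERPRETING SINGLE-LINKAGE CLUSTERS IN MANY DIMENSIONS

The equation $\tau=1$ reads $d=\log n/\log\log n$. In terms of sample size, Theorem 1 gives any fixed accuracy $\delta$ over $\mathcal F$, for large $d$, when $(C_\delta\,d\log d)^d\le n\le\exp(e^{cd})$. Theorem 3 gives collapse whenever $n\to\infty$ with $n^{1/d}=o(d\log d)$. Single linkage therefore begins to work when $n^{1/d}$ is of order $d\log d$.

By comparison, a histogram with cells of side about $\delta/\sqrt d$ estimates every $f\in\mathcal F$ uniformly to within $O(\delta)$ from $(C_\delta\sqrt d)^d$ points. Chaudhuri et al. (2014, Theorem 3.3) obtain a sample size of the same form for robust single linkage in $R^d$. Chaining thus doubles the exponent, from $d^{(1/2+o(1))d}$ to $d^{(1+o(1))d}$. Between these sample sizes the clusters can be recovered from the data, but single linkage merges them. This supports Hartigan's (1981) advice to improve the underlying density estimate.

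The statistic $R_n$ is the one he proposed for testing unimodality, later called the runt statistic (Hartigan and Mohanty 1992). Beyond the critical dimension, a rule that looks for two clusters each holding a fixed percentage of the sample has no asymptotic power against any density between $\frac12$ and 2. At the critical dimension, Theorem 2 shows that whether a valley is seen depends on its width as well as its depth, through the tunnelling distance.

The proofs require $d$ to be very large, and no attempt has been made to obtain practical constants. They do not give the rate for fixed $d$ as $n\to\infty$, where the critical number of neighbors differs from 1 and near-critical percolation exponents should enter. That rate remains open.
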